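\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{On local maxima of smooth Gaussian processes and stationary planar fields with trends: short proofs and a correction of Cheng's formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Cheng's formulas for the local maxima of smooth, unit-variance Gaussian fields with a trend, in both of his settings: (i) nonstationary processes with a nondegenerate joint law of the value and first two derivatives, and (ii) stationary planar fields with identity gradient covariance whose mixed second derivative is uncorrelated with the pure ones. Case (i) takes one integration by parts. In case (ii) the statement has to be corrected, because the original series for the expected number of maxima diverges. One Fourier inversion expresses the Kac--Rice weight as a single integral of elementary functions and the normal distribution function, without any use of generalized chi-squared distributions. Expanding the integrand gives convergent series of the original shape. The series for peak heights requires, as the original does, that the value and the Hessian be jointly nondegenerate. The Hessian of the trend need not be diagonal.
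\end{abstract}

\section{Introduction}

The Kac--Rice formula turns the expected number of local maxima of a Gaussian field into the expectation of a determinant over the cone of negative definite matrices. Longuet-Higgins \cite{LH57} evaluated this expectation for centered stationary planar fields, and Cheng and Schwartzman \cite{CS15,CS18} obtained the peak height distributions of centered isotropic fields. Cheng \cite{C23} allowed a trend, both for nonstationary processes (his Theorem 2.2) and for a class of anisotropic planar fields (his main result, Theorem 3.5). This paper simplifies both proofs and corrects the planar statement. All references to \cite{C23} are to the arXiv version.

Let $X$ be a unit-variance Gaussian field with mean $m(t)$ on a bounded open set $T$ in $\R$ or $\R^2$. For $u\in[-\infty,\infty)$, put
\[
M_u(X,T)=\#\{t\in T: X(t)\ge u,\ \nabla X(t)=0,\ \nabla^2X(t)\prec0\},
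\]
where $\prec0$ means negative definite, and write $M(X,T)=M_{-\infty}(X,T)$.

In dimension one, the Kac--Rice integrand is a first moment of a truncated bivariate normal law. Such moments are classical \cite{Ros61}, and so is their computation from the differential equation of the normal density (see \cite{KR17}). We only observe that this replaces the iterated integration in \cite{C23}; see Theorem \ref{thm:1D}.

In the plane, the quantity to be computed is
\begin{equation}\label{eq:K}
K=\E\big[(Y_0^2-Y_1^2-Y_2^2)_+\ind{Y_0>0}\big]
\end{equation}
for independent normal variables $Y_0,Y_1,Y_2$. The earlier proofs condition on $Y_0$, and then need the distribution of $Y_1^2+Y_2^2$. Cheng \cite{C23} takes a power series for its density from \cite{KJB67} and integrates it twice term by term. Cheng, Yu and Cao \cite[Theorems 4.3 and 4.4]{CYC26} have recently treated far more general fields on surfaces. Their reduction ends in an integral of a generalized chi-squared distribution function or partial moment, which in general is evaluated by a further integration or by Ruben's expansion \cite{Rub62}; see \cite[Section 4.3]{CYC26}.

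We do not condition on $Y_0$. Instead we write the positive part in \eqref{eq:K} as an integral of exponentials. The expectation then splits into three scalar Gaussian integrals, and the indicator that separates maxima from minima contributes one factor $\Phi$. This evaluates $K$ as a single explicit integral, and a Taylor expansion of the integrand gives a series (Lemma \ref{lem:K}). No result on the distribution of quadratic forms is needed. The one lemma covers both the number and the heights of the maxima, and it removes the assumption in \cite[Theorem 3.5]{C23} that $\nabla^2m$ is diagonal.

The ingredients have precedents. The coordinates $Y_j$ are, up to scaling, those of \cite{C23}. The integral for the positive part is standard (see \cite{Pin11}). Fourier representations of $|\det|$, which does not distinguish maxima from minima, are used in \cite{BD00,LW09} and \cite[Section 3.5]{ALW09}. The shift of the expansion point that makes our series converge is the device behind Ruben's expansion \cite{Rub62,KJB67}.

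Theorem 3.5 of \cite{C23} cannot be proved verbatim. Its series for the expected number of maxima diverges for every admissible field (Proposition \ref{prop:div}), and a sign and two conditional parameters need to be changed (Section \ref{sec:orig}). Theorem \ref{thm:2D} is the corrected statement. It applies whenever the hypotheses of the original hold and its parameters are defined. Remark \ref{rem:deg} treats the degenerate cases in which they are not.

As in \cite{C23}, we call $X$ \emph{smooth} if its mean and almost all its paths are $C^2$, the gradient and the distinct Hessian entries $X_{ij}$ are jointly nondegenerate at each point, and
\[
\max_{i,j}\Var(X_{ij}(t)-X_{ij}(s))\le C\,|\log\|t-s\||^{-(1+\varepsilon)}
\]
for some $C,\varepsilon>0$ and all sufficiently close $s,t$. Set
\[
G_t(u)=\E\big[|\det\nabla^2X(t)|\ind{\nabla^2X(t)\prec0}\ind{X(t)\ge u}\,\big|\,\nabla X(t)=0\big].
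\]
We start from the same two facts as \cite{C23}. They are the Kac--Rice formula \cite[Theorem 11.2.1]{AT07} and the formula of \cite{CS15} for the probability $F_t(u)$ that a local maximum at $t$ has height above $u$:
\begin{equation}\label{eq:KR}
\E[M_u(X,T)]=\int_T G_t(u)\,p_{\nabla X(t)}(0)\,dt,\qquad F_t(u)=\frac{G_t(u)}{G_t(-\infty)}.
\end{equation}
Here $p_{\nabla X(t)}$ is the density of the gradient. The peak height density is $h_t=-F_t'$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Psi=1-\Phi$, and $y_+=\max(y,0)$. At complex arguments, $\Phi$ denotes its entire extension and square roots are principal.

\section{Nonstationary Gaussian Processes}

Let $T\subset\R$, $\lambda_1(t)=\Var(X'(t))$ and $\lambda_2(t)=\Var(X''(t))$. The parameters of \cite{C23} are
\[
\delta_t=\sqrt{\lambda_2(t)-\frac{\lambda_1'(t)^2}{4\lambda_1(t)}},\qquad
\rho_t=-\frac{\lambda_1(t)}{\delta_t},\qquad
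b_t=\frac1{\delta_t}\left(\frac{m'(t)\lambda_1'(t)}{2\lambda_1(t)}-m''(t)\right).
\]

\begin{theorem}[{\cite[Theorem 2.2]{C23}}]\label{thm:1D}
Suppose that $X$ is a smooth, unit-variance Gaussian process with $-1<\rho_t<0$ on $T$. Put $v_t=u-m(t)$, and let $\xi_1,\xi_2$ be jointly normal, each $N(0,1)$, with correlation $\rho_t$. Then, for $u\in\R$,
\begin{align*}
\E[M(X,T)]&=\int_T[\phi(b_t)+b_t\Phi(b_t)]\frac{\delta_t}{\sqrt{2\pi\lambda_1(t)}}e^{-\frac{m'(t)^2}{2\lambda_1(t)}}dt,\\
\E[M_u(X,T)]&=\int_T\bigg[\phi(b_t)\Psi\bigg(\frac{v_t-\rho_tb_t}{\sqrt{1-\rho_t^2}}\bigg)-\rho_t\phi(v_t)\Phi\bigg(\frac{b_t-\rho_tv_t}{\sqrt{1-\rho_t^2}}\bigg)\\
&\qquad\qquad+b_t\P(\xi_1>v_t,\ \xi_2<b_t)\bigg]\frac{\delta_t}{\sqrt{2\pi\lambda_1(t)}}e^{-\frac{m'(t)^2}{2\lambda_1(t)}}dt.
\end{align*}
\end{theorem}

\begin{proof}
We suppress $t$. Differentiating $\Var(X)=1$ and $\Var(X')=\lambda_1$ gives $\Cov(X,X')=0$, $\Cov(X,X'')=-\lambda_1$ and $\Cov(X',X'')=\lambda_1'/2$. By Gaussian regression, the law of $(X,X'')$ given $X'=0$ is that of $(m+\xi_1,\delta(\xi_2-b))$. Hence
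\[
G(u)/\delta=b\,\P(\xi_1>v,\ \xi_2<b)-\E[\xi_2\ind{\xi_1>v,\,\xi_2<b}].
\]
The density $p$ of $(\xi_1,\xi_2)$ satisfies $-y_2p=\partial_2p+\rho\,\partial_1p$. Integrating this over $\{y_1>v,\ y_2<b\}$ gives
\begin{align*}
-\E[\xi_2\ind{\xi_1>v,\,\xi_2<b}]&=\int_v^\infty p(y,b)\,dy-\rho\int_{-\infty}^bp(v,y)\,dy\\
&=\phi(b)\Psi\bigg(\frac{v-\rho b}{\sqrt{1-\rho^2}}\bigg)-\rho\,\phi(v)\Phi\bigg(\frac{b-\rho v}{\sqrt{1-\rho^2}}\bigg).
\end{align*}
Letting $v\to-\infty$, we also get $G(-\infty)=\delta[\phi(b)+b\Phi(b)]$. Both formulas now follow from \eqref{eq:KR}, since $X'\sim N(m',\lambda_1)$.
\end{proof}

\section{Stationary Planar Gaussian Fields}

\subsection{Notation and assumptions}

In this section $X$ is a smooth, unit-variance planar Gaussian field such that $X-m$ is stationary. Subscripts on $X$ denote partial derivatives. As in \cite[Theorem 3.5]{C23}, we assume
\begin{equation}\label{eq:ass}
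\Cov(\nabla X(t))=I_2,\qquad \Cov(X_{11}(t),X_{12}(t))=\Cov(X_{22}(t),X_{12}(t))=0.
\end{equation}
Let $\sigma_{ij}^2=\Var(X_{ij}(t))$. Differentiating the covariance function, which is even, at the origin shows that $\nabla X(t)$ is independent of $(X(t),\nabla^2X(t))$, and that
\begin{equation}\label{eq:cov}
\Cov(X(t),\nabla^2X(t))=-I_2,\qquad \Cov(X_{11}(t),X_{22}(t))=\sigma_{12}^2.
\end{equation}
Put
\[
\rho=\frac{\sigma_{12}^2}{\sigma_{11}\sigma_{22}},\qquad
\tilde\sigma_{ii}=\sqrt{\sigma_{ii}^2-1},\qquad
\tilde\rho=\frac{\sigma_{12}^2-1}{\tilde\sigma_{11}\tilde\sigma_{22}}.
\]
Nondegeneracy of the Hessian gives $0<\rho<1$. The height formulas of \cite{C23} divide by $\tilde\sigma_{ii}$ and by $\sqrt{1\pm\tilde\rho}$, so they presuppose
\begin{equation}\label{eq:nondeg}
\tilde\sigma_{11}\tilde\sigma_{22}>0,\qquad |\tilde\rho|<1.
\end{equation}
This says that $X(t)$ and the three Hessian entries are jointly nondegenerate. Finally, let $Q_j(y)=\int_{-\infty}^ys^j\phi(s)\,ds$. Thus $Q_0=\Phi$, $Q_1=-\phi$ and $Q_j(y)=(j-1)Q_{j-2}(y)-y^{j-1}\phi(y)$ for $j\ge2$.

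\subsection{Expected number and heights of local maxima}

We use two elementary identities. Let $\Gamma$ be the line $\operatorname{Re}z=1/2$, oriented upward. For $\gamma\ge0$ and an integer $n\ge1$, Fourier inversion of $\int_0^\infty y^ne^{-(z+\gamma)y/2}dy=2^{n+1}n!\,(z+\gamma)^{-n-1}$ along $\Gamma$ gives
\begin{equation}\label{eq:inv}
\frac1{\pi i}\int_\Gamma\frac{e^{zy/2}}{(z+\gamma)^{n+1}}\,dz=\frac{y_+^n\,e^{-\gamma y/2}}{2^{n-1}n!},\qquad y\in\R.
\end{equation}
Next, let $Y_j\sim N(\mu_j,\alpha_j)$, and let $z$ be real with $1+\alpha_jz>0$. Completing the square gives, for measurable $f\ge0$,
\begin{equation}\label{eq:tilt}
\E\big[e^{-zY_j^2/2}f(Y_j)\big]=L_j(z)\,\E[f(Y_j^*)],\qquad Y_j^*\sim N\Big(\frac{\mu_j}{1+\alpha_jz},\frac{\alpha_j}{1+\alpha_jz}\Big),
\end{equation}
where
\[
L_j(z)=\frac1{\sqrt{1+\alpha_jz}}\exp\Big\{-\frac{\mu_j^2z}{2(1+\alpha_jz)}\Big\}.
\]

\begin{lemma}\label{lem:K}
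Let $Y_j\sim N(\mu_j,\alpha_j)$, $j=0,1,2$, be independent, with all $\alpha_j>0$ and $\alpha_0\le1$. Then the expectation \eqref{eq:K} is
\begin{equation}\label{eq:integral}
K=\frac1{\pi i}\int_\Gamma\Phi\bigg(\frac{\mu_0}{\sqrt{\alpha_0(1-\alpha_0z)}}\bigg)L_0(-z)L_1(z)L_2(z)\,\frac{dz}{z^2}.
\end{equation}
Moreover, for any $\gamma\ge\max(1/\alpha_1,1/\alpha_2)$,
\begin{equation}\label{eq:series}
K=L_0(\gamma)\sum_{k=0}^\infty\frac{d_k\,\tau^{2k+4}}{2^{k+1}(k+2)!}\sum_{j=0}^{2k+4}\binom{2k+4}{j}(-\eta)^{2k+4-j}Q_j(\eta),
\end{equation}
where $\tau=\sqrt{\alpha_0/(1+\alpha_0\gamma)}$, $\eta=\mu_0\tau/\alpha_0$, and $d_k$ is the coefficient of $\theta^k$ in
\begin{equation}\label{eq:g}
g(\theta)=\frac1{(1-\gamma\theta)^2}\prod_{j=1}^2\frac1{\sqrt{\theta+\alpha_j(1-\gamma\theta)}}\exp\Big\{-\frac{\mu_j^2(1-\gamma\theta)}{2[\theta+\alpha_j(1-\gamma\theta)]}\Big\}.
\end{equation}
The integral and the sum over $k$ converge absolutely.
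\end{lemma}

\begin{proof}
Let $A(z)=\E[e^{zY_0^2/2}\ind{Y_0>0}]$. By \eqref{eq:tilt},
\[
A(z)=L_0(-z)\,\Phi\bigg(\frac{\mu_0}{\sqrt{\alpha_0(1-\alpha_0z)}}\bigg),\qquad \E[e^{-zY_j^2/2}]=L_j(z).
\]
By analyticity, these identities extend from real $z$ to the half-planes $\operatorname{Re}z<1/\alpha_0$ and $\operatorname{Re}z>-1/\alpha_j$, respectively. Apply \eqref{eq:inv} with $n=1$, $\gamma=0$ and $y=Y_0^2-Y_1^2-Y_2^2$. On $\Gamma$ we have $|e^{zy/2}|\le e^{Y_0^2/4}$, which has finite mean. Fubini's theorem and independence therefore give
\begin{equation}\label{eq:KA}
K=\frac1{\pi i}\int_\Gamma A(z)\,\frac{L_1(z)L_2(z)}{z^2}\,dz.
\end{equation}
This is \eqref{eq:integral}.

For the series, note that $g$ is analytic in $|\theta|<1/\gamma$, because each radicand $\alpha_j[1-(\gamma-1/\alpha_j)\theta]$ has positive real part there. Substituting $\theta=1/(z+\gamma)$ gives, for $z>0$ and hence for $\operatorname{Re}z>0$,
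\[
\frac{L_1(z)L_2(z)}{z^2}=\theta^3g(\theta)=\sum_{k=0}^\infty\frac{d_k}{(z+\gamma)^{k+3}}.
\]
On $\Gamma$ we have $|\theta|\le1/(\gamma+1/2)<1/\gamma$, so the moduli of these terms sum to $O(|z+\gamma|^{-3})$. Since $A$ is bounded on $\Gamma$, we may integrate \eqref{eq:KA} term by term, and the resulting series converges absolutely. By Fubini's theorem and \eqref{eq:inv} with $n=k+2$ and $y=Y_0^2$, it is
\begin{equation}\label{eq:moments}
K=\sum_{k=0}^\infty\frac{d_k}{2^{k+1}(k+2)!}\,\E\big[(Y_0)_+^{2k+4}e^{-\gamma Y_0^2/2}\big].
\end{equation}
By \eqref{eq:tilt}, the last expectation is $L_0(\gamma)\tau^{2k+4}\int_{-\infty}^\eta(s-\eta)^{2k+4}\phi(s)\,ds$. The binomial theorem gives \eqref{eq:series}.
\end{proof}

For a symmetric $2\times2$ matrix $B$, numbers $s_1,s_2>0$ and $|r|<1$, let $\mathcal J(B;s_1,s_2,r)$ be $s_1s_2$ times the common value of \eqref{eq:integral} and \eqref{eq:series} at
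\begin{equation}\label{eq:par}
\begin{aligned}
\mu_0&=-\frac12\Big(\frac{B_{11}}{s_1}+\frac{B_{22}}{s_2}\Big),&\quad
\mu_1&=\frac12\Big(\frac{B_{11}}{s_1}-\frac{B_{22}}{s_2}\Big),&\quad
\mu_2&=\frac{B_{12}}{\sqrt{s_1s_2}},\\
\alpha_0&=\frac{1+r}2,&\alpha_1&=\frac{1-r}2,&\alpha_2&=\frac{\sigma_{12}^2}{s_1s_2}.
\end{aligned}
\end{equation}

\begin{theorem}[{corrected form of \cite[Theorem 3.5]{C23}}]\label{thm:2D}
Suppose that $X$ is a smooth, unit-variance planar Gaussian field with mean $m$, that $X-m$ is stationary, and that \eqref{eq:ass} holds. Then
\begin{equation}\label{eq:EM}
\E[M(X,T)]=\frac1{2\pi}\int_Te^{-\frac{\|\nabla m(t)\|^2}2}J_{1,t}\,dt,\qquad
J_{1,t}=\mathcal J\big(\nabla^2m(t);\sigma_{11},\sigma_{22},\rho\big).
\end{equation}
If \eqref{eq:nondeg} also holds, then
\begin{align}
\E[M_u(X,T)]&=\frac1{(2\pi)^{3/2}}\int_T\int_u^\infty e^{-\frac{(x-m(t))^2+\|\nabla m(t)\|^2}2}J_{2,t}(x)\,dx\,dt,\label{eq:EMu}\\
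h_t(x)&=\phi(x-m(t))\,J_{2,t}(x)/J_{1,t},\label{eq:h}
\end{align}
where
\[
J_{2,t}(x)=\mathcal J\big(\nabla^2m(t)-(x-m(t))I_2;\tilde\sigma_{11},\tilde\sigma_{22},\tilde\rho\big).
\]
\end{theorem}

\begin{proof}
Write $H=\nabla^2X(t)$ and $D=|\det H|\ind{H\prec0}$. The gradient is $N(\nabla m(t),I_2)$ and is independent of $(X(t),H)$. Hence
\[
G_t(-\infty)=\E[D]>0,\qquad G_t(u)=\int_u^\infty\phi(x-m(t))\,\E[D\mid X(t)=x]\,dx.
\]
By \eqref{eq:KR}, it suffices to show that $\E[D]=J_{1,t}$ and $\E[D\mid X(t)=x]=J_{2,t}(x)$.

Both with and without the conditioning, $H$ is Gaussian, and $H_{12}$ has variance $\sigma_{12}^2$ and is independent of $(H_{11},H_{22})$. Let $B$ be the mean of $H$, and let $s_1,s_2$ and $r$ be the standard deviations and the correlation of $H_{11},H_{22}$. By \eqref{eq:cov} and Gaussian regression, $(B;s_1,s_2,r)$ is in each case the argument of $\mathcal J$ in the statement. The variables
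\[
Y_0=-\frac12\Big(\frac{H_{11}}{s_1}+\frac{H_{22}}{s_2}\Big),\qquad
Y_1=\frac12\Big(\frac{H_{11}}{s_1}-\frac{H_{22}}{s_2}\Big),\qquad
Y_2=\frac{H_{12}}{\sqrt{s_1s_2}}
\]
are uncorrelated, hence independent, with the means and variances \eqref{eq:par}. They satisfy $\det H=s_1s_2(Y_0^2-Y_1^2-Y_2^2)$. When $\det H>0$, the diagonal entries have the same sign, so $H\prec0$ if and only if $Y_0>0$. Thus
\[
D=s_1s_2\,(Y_0^2-Y_1^2-Y_2^2)_+\ind{Y_0>0},
\]
and Lemma \ref{lem:K} finishes the proof.
\end{proof}

\begin{remark}\label{rem:deg}
If \eqref{eq:nondeg} fails, \eqref{eq:EMu} and \eqref{eq:h} still hold with $J_{2,t}(x)=\E[D\mid X(t)=x]$, and the argument for \eqref{eq:KA} still evaluates this weight. If $\tilde\rho=1$, then $Y_1$ is constant and \eqref{eq:integral} holds with $\alpha_1=0$. If $\tilde\rho=-1$, then $Y_0$ is constant and \eqref{eq:integral} holds with $\alpha_0=0$ and with $\ind{\mu_0>0}$ in place of the factor $\Phi$. Up to symmetry, the remaining case is $\tilde\sigma_{11}=0$. Given $X(t)=x$ we then have $H_{11}=B_{11}$, where $B=\nabla^2m(t)-(x-m(t))I_2$. So $D=(B_{11}H_{22}-H_{12}^2)_+\ind{B_{11}<0}$, and \eqref{eq:inv} gives
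\[
J_{2,t}(x)=\frac{\ind{B_{11}<0}}{\pi i}\int_\Gamma\exp\Big\{\frac{zB_{11}B_{22}}2+\frac{z^2B_{11}^2\tilde\sigma_{22}^2}8\Big\}L_2(z)\,\frac{dz}{z^2},
\]
with $L_2$ taken at $(\mu_2,\alpha_2)=(B_{12},\sigma_{12}^2)$.
\end{remark}

\subsection{Comparison with the original series}\label{sec:orig}

This subsection explains why the statement had to change; the proof above does not depend on it. Suppose that $\nabla^2m(t)$ is diagonal, and take the parameters \eqref{eq:par} of $J_{1,t}$, so that $\mu_2=0$. Set $\gamma=0$ formally, although Lemma \ref{lem:K} excludes this value. In the notation of \cite[(3.5) and (3.7)]{C23}, we then have $\mu_0=-a_t/2$ and $d_k=(-1)^kc_{k,t}$. Our series for $J_{1,t}$ becomes
\begin{equation}\label{eq:old}
\sigma_{11}\sigma_{22}\sum_{k=0}^\infty\frac{(-1)^kc_{k,t}}{2^{3k+5}(k+2)!}\sum_{j=0}^{2k+4}\binom{2k+4}{j}a_t^{2k+4-j}\,[2(1+\rho)]^{j/2}\,Q_j\bigg(\frac{-a_t}{\sqrt{2(1+\rho)}}\bigg).
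\end{equation}
This is \cite[(3.11)]{C23} term by term, except that the sign there is $(-1)^{k+1}$. Changing the sign is not enough to repair it.

\begin{proposition}\label{prop:div}
Let $X$ be as in Theorem \ref{thm:2D}, with $\nabla^2m(t)$ diagonal. Then the terms of the sum over $k$ in \eqref{eq:old} are unbounded, so the series diverges.
\end{proposition}

\begin{proof}
Up to the factor $\sigma_{11}\sigma_{22}$, the $k$th term $w_k$ is the $k$th term of \eqref{eq:moments} at $\gamma=0$. In this case
\[
g(\theta)^2=\frac{\exp\{-\mu_1^2/(\theta+\alpha_1)\}}{(\theta+\alpha_1)(\theta+\alpha_2)}
\]
has a pole or an essential singularity at $-\alpha_1$. Hence $\limsup|d_k|^{1/k}\ge1/\alpha_1$. The normal tail asymptotics and Stirling's formula give
\[
\E[(Y_0)_+^{2n}]\ge(2n\alpha_0)^n\,\P\big(Y_0>\sqrt{2n\alpha_0}\big)=(2n\alpha_0)^ne^{-n+o(n)}=(2\alpha_0)^nn!\,e^{o(n)}.
\]
Taking $n=k+2$, we obtain $\limsup|w_k|^{1/k}\ge\alpha_0/\alpha_1=(1+\rho)/(1-\rho)>1$.
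\end{proof}

The series \cite[(3.12)]{C23} for $J_{2,t}(x)$ corresponds to $\gamma=0$ in the same way, with two further differences. First, it shifts the mean of the Hessian by $-xI_2$, whereas regression gives $-(x-m(t))I_2$. Second, it takes $\alpha_2=\tilde\rho$. Conditioning on $X(t)$ does not change the variance of $X_{12}(t)$, so the correct value is $\alpha_2=\sigma_{12}^2/(\tilde\sigma_{11}\tilde\sigma_{22})$.

\subsection{The centered isotropic case}

As a check, we recover the known isotropic formulas. If $\mu_1=\mu_2=0$ and $\alpha_1=\alpha_2=\alpha$, the integrand of \eqref{eq:KA} is $A(z)/[z^2(1+\alpha z)]$, and $A$ is bounded and analytic to the left of $\Gamma$. The residues at $0$ and $-1/\alpha$ give
\begin{equation}\label{eq:res}
K=\E\big[(Y_0^2-2\alpha)\ind{Y_0>0}\big]+2\alpha A(-1/\alpha).
\end{equation}
Let $X$ be centered and isotropic, and put $\kappa=1/\sigma_{12}$. Then $\sigma_{11}^2=\sigma_{22}^2=3/\kappa^2$, and \eqref{eq:nondeg} means $\kappa^2<2$, which we assume. For $J_{1,t}$ we have $(\mu_0,\alpha_0,\alpha)=(0,2/3,1/3)$, so $J_{1,t}=1/(\sqrt3\,\kappa^2)$. For $J_{2,t}(x)$ we have
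\[
\mu_0=\frac{\kappa x}{\sqrt{3-\kappa^2}},\qquad \alpha_0=\frac{2-\kappa^2}{3-\kappa^2},\qquad \alpha=\frac1{3-\kappa^2},\qquad s_1s_2=\frac{3-\kappa^2}{\kappa^2}.
\]
With $w=\kappa x/\sqrt{2-\kappa^2}$, formula \eqref{eq:res} yields
\[
J_{2,t}(x)=(x^2-1)\Phi(w)+\frac{\sqrt{2-\kappa^2}}{\kappa}\,x\,\phi(w)+\frac{2}{\kappa^2\sqrt{3-\kappa^2}}\,e^{-\frac{\kappa^2x^2}{2(3-\kappa^2)}}\,\Phi\Big(\frac w{\sqrt{3-\kappa^2}}\Big).
\]
By \eqref{eq:h}, this gives the peak height density of \cite{CS18}. It also agrees with the direct isotropic computation at the end of \cite{C23}, which does not use the divergent series.

\end{document}
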